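\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{\mathcal D}{\rightarrow}}

\title[Thresholds for process convergence]{Sharp regularity thresholds for process convergence of linear eigenvalue statistics of random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
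For circulant matrices with independent Brownian motion entries, Maurya and Saha proved process convergence of linear eigenvalue statistics with monomial test functions. We ask how rough the test function may be. Consider the real functions with compact support in $\CC\setminus\{0\}$ that have a given concave modulus of continuity $\omega$ and lie in the Sobolev space $W^{s,q}$, where $0<s\le1$ and $1\le q<\infty$. For $sq<2$, process convergence holds throughout this class if and only if $\omega(\delta)=o((\log\log\frac1\delta)^{-1/2})$. For $sq=2$ and $q>2$, it holds if and only if $\omega(\delta)=o((\log^*\frac1\delta)^{-1/2})$. In the remaining cases it always holds. In our counterexamples the finite dimensional distributions converge to those of a H\"older continuous Gaussian process, and only tightness fails. At each threshold we construct a test function for which the graph of the process converges to a band of positive thickness.
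\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\lambda_0,\ldots,\lambda_{n-1}$ be the eigenvalues of an $n\times n$ matrix. A function $f$ on the complex plane, called the test function, gives the \emph{linear eigenvalue statistic} $\sum_k f(\lambda_k)$. If the entries are random and move with time, this sum is a stochastic process. A limit theorem for it has two parts, convergence of the finite dimensional distributions and tightness. This article is about the gap between the two.

For central limit theorems at a fixed time for patterned matrices, see Chatterjee \cite{Ch} and Adhikari and Saha \cite{AS}. Li and Sun \cite{LS} obtained finite dimensional convergence for band Toeplitz matrices with Brownian motion entries. Maurya and Saha \cite{MS} proved both finite dimensional convergence and tightness for circulant matrices. Process convergence has since been established for reverse circulant and symmetric circulant matrices \cite{BMS}, and for a large class of symmetric patterned matrices \cite{KMS}. The test functions in these time dependent results are polynomials.

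We work with the model of \cite{MS}. Let $b_0,b_1,\ldots$ be independent standard Brownian motions and let
$$C_n(t)=\frac1{\sqrt n}\big(b_{(j-i)\bmod n}(t)\big)_{i,j=1}^n .$$
Its eigenvalues are $\lambda_k(t)=n^{-1/2}\sum_{j=0}^{n-1}b_j(t)e^{2\pi \mathrm{i}jk/n}$, $0\le k\le n-1$. Suppressing $n$ in the notation, put
$$w_f(t)=\frac1{\sqrt n}\sum_{k=0}^{n-1}\big\{f(\lambda_k(t))-\E f(\lambda_k(t))\big\}.$$
Theorem 3 of \cite{MS} says that for $f(z)=z^p$, $p\ge2$, the process $w_f$ converges in distribution in $C[0,\infty)$ to a Gaussian process.

Call $f:\CC\to\mathbb R$ \emph{admissible} if it is continuous and has compact support in $\CC\setminus\{0\}$. Let $Z$ be a planar Brownian motion started at $0$ with $\E|Z(t)|^2=t$, and let $\mu_t$ be the law of $Z(t)$. As we recall in Section \ref{sec:upper}, for every admissible $f$ the finite dimensional distributions of $w_f$ converge to those of the centred Gaussian process $N_f$ with
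\begin{equation}\label{eq:cov}
\E[N_f(t)N_f(u)]=\Cov\big(f(Z(t)),\,f(Z(u))+f(\overline{Z(u)})\big).
\end{equation}
So the only question is tightness.

We measure the regularity of $f$ in two ways. For $0<s\le1$ and $1\le q<\infty$, the Sobolev space $W^{s,q}$ consists of those $f\in L^q(\CC)$ for which
$$[f]_{s,q}^q=\iint\frac{|f(z)-f(z')|^q}{|z-z'|^{2+sq}}\,dz\,dz'\quad(s<1),\qquad [f]_{1,q}^q=\int|\nabla f|^q\,dz$$
is finite. A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ that vanishes at $0$ and nowhere else. Define
$$\mathcal F(s,q,\omega)=\big\{f\in W^{s,q}\text{ admissible}:\ |f(z)-f(z')|\le\omega(|z-z'|)\text{ for all }z,z'\big\}.$$
Every admissible $f\in W^{s,q}$ belongs to this class for some $\omega$.

Let $a_0=1$, $a_{j+1}=2^{a_j}$ and $\log^*x=\min\{j:a_j\ge x\}$. We divide the pairs $(s,q)$ into three types. To the first two we attach a function $\ell$ and a sequence of scales $\delta_j$.
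$$
\begin{array}{l|l|c|c}
\text{type}&\text{range}&\ell(\delta)&\delta_j\\ \hline
\text{subcritical}&sq<2&\log\log(1/\delta)&2^{-2^j}\rule{0pt}{12pt}\\
\text{critical}&sq=2,\ q>2&\log^*(1/\delta)&1/a_j\\
\text{regular}&sq>2\ \text{ or }\ (s,q)=(1,2)&&
\end{array}
$$
For the first two types put $\Omega_n=\sum_{j=1}^n\omega(\delta_j)$. The condition that decides tightness is
\begin{equation}\label{eq:cond}
\lim_{\delta\to0}\omega(\delta)\sqrt{\ell(\delta)}=0 .
\end{equation}
Our first theorem shows that it is sufficient, and bounds the process when it fails.

\begin{theorem}\label{thm:upper}
Let $0<s\le1$, $1\le q<\infty$, let $\omega$ be a modulus and let $f\in\mathcal F(s,q,\omega)$. Then $N_f$ has a version with locally H\"older continuous paths. Moreover:
\begin{enumerate}
\item[(i)] If $(s,q)$ is subcritical or critical, then for every $T>0$
$$\sup_{t\le T}|w_f(t)|=O_\P\big(1+\Omega_n/\sqrt n\big).$$
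If in addition \eqref{eq:cond} holds, then $w_f\dto N_f$ in $C[0,\infty)$.
\item[(ii)] If $(s,q)$ is regular, then $w_f\dto N_f$ in $C[0,\infty)$.
\end{enumerate}
\end{theorem}

The second theorem is the matching lower bound.

\begin{theorem}\label{thm:lower}
\textup{(i)} Let $(s,q)$ be subcritical or critical and let $\omega$ be a modulus. There exists $f\in\mathcal F(s,q,\omega)$ such that for every $t_0>0$ and some $c=c(t_0)>0$,
$$\sup_{t_0\le t\le t_0+1/n}\big(w_f(t)-w_f(t_0)\big)\ge c\,\Omega_n/\sqrt n-o_\P(1).$$
If \eqref{eq:cond} fails, then $w_f$ is not tight in $C[t_1,t_2]$ for any $0\le t_1<t_2$.

\textup{(ii)} For every positive sequence $\eta_n\to0$ there exists an admissible $f$, lying in $W^{s,q}$ for all subcritical and all critical pairs, such that for every $t_0>0$
$$\P\Big(\sup_{t_0\le t\le t_0+1/n}w_f(t)\ge\eta_n\sqrt n\Big)\to1 .$$
\end{theorem}

Thus, for a subcritical or critical pair, \emph{process convergence holds for all $f\in\mathcal F(s,q,\omega)$ if and only if \eqref{eq:cond} holds}. In the scale $H^s=W^{s,2}$, it holds for every admissible $f\in H^1$ and fails for some admissible $f\in\bigcap_{s<1}H^s$.

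When $\omega$ has exact order $\ell^{-1/2}$, the processes stay bounded in probability but need not converge. The third theorem identifies their limit in an example.

\begin{theorem}\label{thm:band}
Let $(s,q)$ be subcritical or critical. There exist a compact set $F\subset\CC\setminus\{0\}$ of positive area and an admissible $f\in W^{s,q}$ with
$$\sup_{|z-z'|\le\delta}|f(z)-f(z')|=O\big(\ell(\delta)^{-1/2}\big)\quad\text{as }\delta\to0,$$
such that for every $T>0$
$$\big\{(t,w_f(t)):0\le t\le T\big\}\dto\big\{(t,y):0\le t\le T,\ N_f(t)\le y\le N_f(t)+\sqrt{\mu_t(F)}\big\}$$
in the space of nonempty compact subsets of $\mathbb R^2$ with the Hausdorff metric.
\end{theorem}

At any fixed time one sees only the lower edge of this band. The rest is filled at exceptional times.

Since the non-real eigenvalues of $C_n(t)$ are independent up to conjugation, the closest earlier results concern sums of independent processes. The theorem of Jain and Marcus \cite{JM} gives process convergence when $\omega(\delta)=O((\log\frac1\delta)^{-\alpha})$ for some $\alpha>1/2$. Gin\'e and Wellner \cite{GW} treat Brownian particles uniformly over H\"older test functions. Theorem \ref{thm:upper} shows that any positive amount of Sobolev regularity replaces the logarithm by an iterated logarithm. Continuous processes that fail the central limit theorem in $C[0,1]$ go back to Strassen and Dudley \cite{SD}, and Hahn \cite{Ha} determined which second moment bounds on increments exclude them. In those constructions the process can be chosen freely, whereas here the dynamics is given and only a function of position can be chosen. Kuelbs, Kurtz and Zinn \cite{KKZ} showed that the uniform central limit theorem fails for the empirical distribution functions of Brownian motions started at $0$. That failure comes from the common starting point, while ours occurs in every time interval.

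Three known ideas enter the proofs. The case $(s,q)=(1,2)$ is a standard application of the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. A fine array of tiny discs is hit quickly by Brownian motion, which is the ``crushed ice'' effect of Kac \cite{Ka} and Rauch and Taylor \cite{RT}. Exceptional times of systems with independently moving coordinates were studied in \cite{BHPS}. Our examples use infinitely many arrays of discs, each far finer than the one before. The eigenvalues are caught one after another, each by its own array, and so quickly that none escapes before the last is caught. The upper bound shows that nothing is more efficient, because each block of scales can hold only a bounded number of eigenvalues at a time.

\begin{remark}
The map $f\mapsto w_f$ is linear. So by \cite{MS}, adding $z^p$ to $f$ does not affect tightness, and Theorems \ref{thm:upper} and \ref{thm:lower} also determine which classes $\mathcal F(s,q,\omega)$ of perturbations the tightness result of \cite{MS} tolerates. We exclude the origin from the support because all eigenvalues start there. Test functions that are rough at the origin are not treated.
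\end{remark}

\begin{remark}
Uniform approximation by smooth functions gives $\sup_{t\le T}|w_f(t)|=o_\P(\sqrt n)$ for every admissible $f$. By Theorem \ref{thm:lower}(ii), this trivial bound is the best possible one in $\bigcap_{s<1}H^s$.
\end{remark}

Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:band} contain the proofs of the three theorems, in that order.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We begin with some notation. Convergence in distribution in $C[0,\infty)$ is equivalent to convergence in every $C[0,T]$, so we fix $T$. The letters $C,c$ denote positive constants that do not depend on $n$ or on running indices, and $n$ is always large. For $G\subset\CC$, we write $|G|$ for its area and $G^{(r)}$ for the set of points at distance at most $r$ from it. For a path $x$ on $[0,T]$, let $\osc(x,\delta)=\sup_{|t-u|\le\delta}|x(t)-x(u)|$.

Let $m=\lfloor(n-1)/2\rfloor$. By orthogonality of the discrete sine and cosine vectors, $\lambda_1,\ldots,\lambda_m$ are independent copies of $Z$ (compare \cite{Me}). Also $\lambda_{n-k}=\overline{\lambda_k}$, and the remaining one or two eigenvalues are real. Put $f^*(z)=f(\bar z)$ and
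$$S_f(t)=\frac1{\sqrt n}\sum_{k=1}^m\big\{f(\lambda_k(t))-\E f(Z(t))\big\}.$$
Then $S_{f^*}$ has the same law as $S_f$, and
\begin{equation}\label{eq:reduce}
\sup_t|w_f(t)-S_f(t)-S_{f^*}(t)|\le4\|f\|_\infty/\sqrt n .
\end{equation}
The multivariate central limit theorem now gives finite dimensional convergence, with covariance \eqref{eq:cov}. For fixed $d>0$, the density of $\mu_t$ satisfies
\begin{equation}\label{eq:density}
(\pi t)^{-1}e^{-|z|^2/t}\le Ct^2\qquad(|z|\ge d,\ t>0).
\end{equation}
In particular $\mu_t(G)\le C|G|$ for $G\subset\{|z|\ge d\}$ and $0\le t\le T$.

Next, $\ell(\delta)$ is of order $j$ for $\delta_{j+1}\le\delta\le\delta_j$ and large $j$. So \eqref{eq:cond} says that $\omega(\delta_j)=o(j^{-1/2})$. As $n\omega(\delta_n)\le\Omega_n$, we get
\begin{equation}\label{eq:equiv}
\eqref{eq:cond}\iff\Omega_n=o(\sqrt n).
\end{equation}

We need two standard results. For the first see \cite{DPV} and \cite[Section 2.7.1]{Tr}. The second follows from \cite[Lemmas 2.2.9 and 2.2.10]{VW}.

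\begin{result}\label{res:sob}
Let $0<s\le1$ and $1\le q<\infty$.
\begin{enumerate}
\item[(i)] If $f\in W^{s,q}$, then $\|f(\cdot+h)-f\|_q\le C[f]_{s,q}|h|^s$ for all $h\in\CC$.
\item[(ii)] If $sq>2$, every continuous $f\in W^{s,q}$ is H\"older continuous of order $s-2/q$.
\item[(iii)] If $sq\le2$ and $f\in W^{1,2}$ vanishes outside the unit disc, then $[f]_{s,q}\le C\|\nabla f\|_2$.
\end{enumerate}
\end{result}

For functions supported in a fixed compact set, H\"older's inequality turns the bound in (i) into the same bound for the $L^1$ norm.

\begin{result}\label{res:bern}
Suppose each of $Y_1,\ldots,Y_N$ is $n^{-1/2}$ times a sum of at most $n$ independent centred random variables, which are bounded by $b$ in absolute value and have variance at most $\sigma^2$. Then, with an absolute constant $C$,
$$\E\max_{i\le N}|Y_i|\le C\big(\sigma\sqrt{\log(1+N)}+bn^{-1/2}\log(1+N)\big).$$
\end{result}

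The first lemma deals with the coarse scales of the test function.

\begin{lemma}\label{lem:coarse}
Let $0<s\le 1$ and let $g_n$ be real functions supported in a fixed compact subset of $\CC\setminus\{0\}$. Suppose that $g_n\to g$ uniformly and
$$\|g_n(\cdot+h)-g_n\|_1\le C|h|^s\ \text{ for all }h,\qquad\Lip(g_n)\le e^{C(\log n)^2}.$$
Then $N_g$ has a locally H\"older continuous version, and $w_{g_n}\dto N_g$ in $C[0,T]$.
\end{lemma}

\begin{proof}
Choose $d>0$ so that the supports lie in $\{|z|\ge2d\}$. If $|h|\le d$, then $g_n(\cdot+h)-g_n$ vanishes on $\{|z|<d\}$. So \eqref{eq:density} gives
$$\E|g_n(Z(u)+h)-g_n(Z(u))|\le C|h|^s\qquad(u\le T).$$
This also holds for $|h|>d$, since the $g_n$ are uniformly bounded. Take for $h$ the increment $Z(t)-Z(u)$, which is independent of $Z(u)$ for $t\ge u$. Using boundedness again, we get
\begin{equation}\label{eq:var}
\E|g_n(Z(t))-g_n(Z(u))|^2\le C|t-u|^{s/2}\qquad(t,u\le T).
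\end{equation}
This bound passes to $g$. As $N_g$ is Gaussian, Kolmogorov's criterion gives the first assertion. The variance of $w_{g_n}(t)-w_g(t)$ is at most $C\|g_n-g\|_\infty^2$, so the finite dimensional distributions of $w_{g_n}$ converge to those of $N_g$.

By \eqref{eq:reduce}, it remains to prove that $S=S_{g_n}$ is tight. Let $D_l$ be the largest absolute increment of $S$ between neighbouring points of $[0,T]\cap T2^{-l}\Z$. By \eqref{eq:var} and Result \ref{res:bern},
$$\E D_l\le C\big(\sqrt l\,2^{-sl/4}+l/\sqrt n\big)\qquad(l\ge1).$$
For $l_1=\lceil(\log n)^3\rceil$ we have
$$\E\osc(S,T2^{-l_1})\le2\sqrt n\,\Lip(g_n)\,\E\osc(Z,T2^{-l_1})\le C\sqrt n\,\Lip(g_n)2^{-l_1/3}\to0 .$$
Rounding times down to the successive grids gives
$$\osc(S,T2^{-l_0})\le2\sum_{l=l_0}^{l_1}D_l+2\osc(S,T2^{-l_1}).$$
Therefore $\limsup_n\E\osc(S,T2^{-l_0})\le C\sum_{l\ge l_0}\sqrt l\,2^{-sl/4}$, which tends to $0$ as $l_0\to\infty$. Since $S(0)=0$, tightness follows.
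\end{proof}

The second lemma says that a thin set never holds many eigenvalues at once.

\begin{lemma}\label{lem:occ}
Fix $d\in(0,1]$ and an integer $K\ge1$. For every open set $G\subset\{|z|\ge2d\}$ and every $0<r\le d$,
$$\P\big(\#\{1\le k\le m:\lambda_k(t)\in G\}\ge K\text{ for some }t\le T\big)\le Cr^{-3}\big(n|G^{(r)}|\big)^K+Cnr,$$
where $C$ depends only on $d$, $K$ and $T$.
\end{lemma}

\begin{proof}
Cover $[0,T]$ by at most $Cr^{-3}$ consecutive intervals of length $r^3$. The probability that, in one of them, some $\lambda_k$ moves further than $r$ from its position at the left endpoint is at most $Cnr^{-3}e^{-c/r}\le Cnr$. If this does not happen, the event in the lemma forces $K$ of $\lambda_1,\ldots,\lambda_m$ to lie in $G^{(r)}$ at some left endpoint. For a given endpoint this has probability at most $(Cn|G^{(r)}|)^K$, by independence and \eqref{eq:density}.
\end{proof}

We now control the fine scales.

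\begin{proposition}\label{pro:fine}
Let $(s,q)$ be subcritical or critical. Let $f$ be admissible with modulus $\omega$, and suppose $\|f(\cdot+h)-f\|_q\le C|h|^s$ for all $h$. Then there are functions $g_n\to f$ satisfying the hypotheses of Lemma \ref{lem:coarse} such that, with probability tending to one,
$$\sup_{t\le T}|w_f(t)-w_{g_n}(t)|\le C(1+\Omega_n)/\sqrt n .$$
\end{proposition}

\begin{proof}
Let $\psi$ be a smooth probability density supported in the unit disc, and let $f_i$ be the convolution of $f$ with $4^i\psi(2^i\,\cdot)$. For large $i$ the $f_i$ are supported in a fixed compact subset of $\CC\setminus\{0\}$, and
\begin{equation}\label{eq:moll}
\|f-f_i\|_\infty\le\omega(2^{-i}),\qquad\|f-f_i\|_q\le C2^{-si},\qquad\Lip(f_i)\le C2^i .
\end{equation}
Put $u_1=\lceil(\log n)^2\rceil$ and $g_n=f_{u_1}$. These functions satisfy the hypotheses of Lemma \ref{lem:coarse}.

\vskip5pt
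\noindent\textbf{Step 1: The bad set at one scale.}
For $i\ge u_1$ let
$$\xi_i=\frac1{ni^2},\qquad A_i=\{z:|f_{i+1}(z)-f_i(z)|>\xi_i\}.$$
By \eqref{eq:moll}, $|f_{i+1}-f_i|\ge\xi_i/2$ on the disc of radius $c\,\xi_i2^{-i}$ about any point of $A_i$, where we may take $c<1/2$. The discs about $N$ points of $A_i$ at mutual distances at least $2^{-i}$ are disjoint. Hence
$$N\xi_i^{q+2}4^{-i}\le C\|f_{i+1}-f_i\|_q^q\le C2^{-sqi}.$$
Taking a maximal family of such points, we see that $A_i$ is covered by at most
\begin{equation}\label{eq:cover}
C(ni^2)^{q+2}2^{(2-sq)i}
\end{equation}
discs of radius $2^{-i}$.

\vskip5pt
\noindent\textbf{Step 2: Blocks of scales.}
Define $u_{j+1}=2u_j$ in the subcritical case and $u_{j+1}=\lceil2^{\sqrt{u_j}}\rceil$ in the critical case. For large $n$ and all $j\ge1$,
\begin{equation}\label{eq:uj}
u_{j+1}\ge2u_j,\qquad2^{-u_j}\le\delta_j .
\end{equation}
Only the second inequality in the critical case needs comment. There $v_j=\sqrt{u_j}/4$ satisfies $v_1\ge2$ and $v_{j+1}\ge2^{2v_j-2}\ge2^{v_j}$, so that $u_j\ge v_j\ge a_j$.

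Let $G_j=\bigcup_{u_j\le i<u_{j+1}}A_i$ and $r_j=4^{-u_j}$. In the subcritical case $r_j\le2^{-i}$ throughout this union, and \eqref{eq:cover} gives
$$|G_j^{(r_j)}|\le C\sum_{i\ge u_j}(ni^2)^{q+2}2^{-sqi}.$$
In the critical case we enlarge all the discs to radius $2\cdot2^{-u_j}$, and get
$$|G_j^{(r_j)}|\le C4^{-u_j}n^{q+2}u_{j+1}^{2q+5}.$$
Since $n\le e^{\sqrt{u_j}}$, both bounds are at most $2^{-squ_j/2}=r_j^{sq/4}$ for large $n$ and all $j$.

Apply Lemma \ref{lem:occ} to each $G_j$, with $r=r_j$ and $K=\lceil16/(sq)\rceil$. The probabilities add up to at most $Cn^K\sum_jr_j\le Cn^K4^{-u_1}\to0$. So, with probability tending to one,
\begin{equation}\label{eq:good}
\#\{1\le k\le m:\lambda_k(t)\in G_j\}<K\quad\text{for all }j\ge1\text{ and all }t\le T .
\end{equation}

\vskip5pt
\noindent\textbf{Step 3: Summing over the eigenvalues.}
If $z$ lies in no $G_j$, then $|f(z)-g_n(z)|\le\sum_i\xi_i\le2/n$. Otherwise let $j$ be the least index with $z\in G_j$. By \eqref{eq:moll} and \eqref{eq:uj},
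$$|f(z)-g_n(z)|\le|f(z)-f_{u_j}(z)|+\sum_{u_1\le i<u_j}\xi_i\le\omega(\delta_j)+2/n .$$
On the event \eqref{eq:good}, each index $j$ is used by fewer than $K$ of the points $\lambda_1(t),\ldots,\lambda_m(t)$. As $\omega(\delta_j)$ is nonincreasing in $j$,
$$\sup_{t\le T}\sum_{k=1}^m|(f-g_n)(\lambda_k(t))|\le2+K\Omega_n .$$
The centring term is negligible, because $m\,\E|(f-g_n)(Z(t))|\le Cn2^{-su_1}\to0$ by \eqref{eq:density} and \eqref{eq:moll}. This proves the required bound for $S_{f-g_n}$, and \eqref{eq:reduce} gives it for $w_{f-g_n}$.
\end{proof}

The last lemma is the argument of \cite{LZ}, written out for our setting.

\begin{lemma}\label{lem:LZ}
For all admissible $g\in W^{1,2}$ supported in a fixed compact subset of $\CC\setminus\{0\}$, and all $n$,
$$\E\sup_{t\le T}|S_g(t)|^2\le C\|\nabla g\|_2^2 .$$
\end{lemma}

\begin{proof}
Mollifications of $g$ converge to $g$ uniformly and in $W^{1,2}$, so we may assume that $g$ is smooth. The reversed path $Y(v)=Z(T-v)$ is a Brownian bridge to $0$. It satisfies $dY=d\tilde Z-Y\,dv/(T-v)$, where $\tilde Z$ is a Brownian motion in the filtration of $Y$ with the same law as $Z$. Let
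$$M(t)=\int_0^t\nabla g(Z)\cdot dZ,\qquad\tilde M(v)=\int_0^v\nabla g(Y)\cdot d\tilde Z .$$
Apply It\^o's formula to $g(Z)$ on $[t,T]$ and to $g(Y)$ on $[0,T-t]$, and subtract. The terms with $\Delta g$ cancel, and we obtain
\begin{equation}\label{eq:LZ}
2\big(g(Z(T))-g(Z(t))\big)=M(T)-M(t)-\tilde M(T-t)+\int_t^T\nabla g(Z(u))\cdot Z(u)\,\frac{du}u .
\end{equation}
By \eqref{eq:density},
$$\E M(T)^2=\E\tilde M(T)^2\le C\|\nabla g\|_2^2,\qquad\E|\nabla g(Z(u))\cdot Z(u)|^2\le Cu^2\|\nabla g\|_2^2 .$$
Add \eqref{eq:LZ} over the $m$ independent copies of $Z$, centre, and divide by $\sqrt n$. Use Doob's inequality for the two martingale sums and Minkowski's inequality for the integral. This gives $\E\sup_{t\le T}|S_g(T)-S_g(t)|^2\le C\|\nabla g\|_2^2$. Since $S_g(0)=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Result \ref{res:sob}(i), Proposition \ref{pro:fine} always applies to $f$ with the subcritical pair $(s,1)$. So Lemma \ref{lem:coarse} gives the H\"older continuity of $N_f$.

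\vskip5pt
\noindent\textbf{Case I: $(s,q)$ is subcritical or critical.}
Apply Proposition \ref{pro:fine} with the pair $(s,q)$. Together with Lemma \ref{lem:coarse} and \eqref{eq:equiv}, it gives both statements in (i).

\vskip5pt
\noindent\textbf{Case II: $sq>2$.}
By Result \ref{res:sob}(ii), $f$ has modulus $C\delta^{s-2/q}$. For this modulus and the pair $(s,1)$, the sequence $\Omega_n$ is bounded. Proposition \ref{pro:fine} and Lemma \ref{lem:coarse} give $w_f\dto N_f$.

\vskip5pt
\noindent\textbf{Case III: $(s,q)=(1,2)$.}
Let $f_i$ be the mollifications used above. For each fixed large $i$, the sequence $w_{f_i}$ is tight by Lemma \ref{lem:coarse}. By Lemma \ref{lem:LZ} and \eqref{eq:reduce},
$$\limsup_{n\to\infty}\E\sup_{t\le T}|w_f(t)-w_{f_i}(t)|^2\le C\|\nabla(f-f_i)\|_2^2,$$
and the right side tends to $0$ as $i\to\infty$. Hence $w_f$ is tight, and so $w_f\dto N_f$.
\end{proof}

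\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

All our examples come from one construction. Fix a subcritical or critical pair $(s,q)$. Let $\rho_0=1/10$, and for $j\ge1$ let
$$\rho_j=\begin{cases}\rho_{j-1}^{\alpha},\ \text{ with }\alpha=\max\{80,\,9/(2-sq)\},&\text{in the subcritical case},\\ \exp(-e^{1/\rho_{j-1}})&\text{in the critical case}.\end{cases}$$
In both cases $\rho_j\le\rho_{j-1}^{80}$. Let $Q$ be the open square $(1,2)\times(1,2)$, viewed as a subset of the upper half plane. For $j\ge1$ put
$$L_j=\log(1/\rho_j),\qquad h_j=\rho_{j-1}^4/\sqrt{L_j},\qquad\Gamma_j=Q\cap h_j\Z^2 .$$
Since $\rho_{j-1}^{-8}\le\rho_j^{-1/10}$ and $L_j\le10\rho_j^{-1/10}$,
\begin{equation}\label{eq:count}
\#\Gamma_j\le4h_j^{-2}=4\rho_{j-1}^{-8}L_j\le40\rho_j^{-1/5}.
\end{equation}
In particular $\rho_j\le h_j\le1/4$. Define
$$\theta_j(z)=\min\big\{1,\,L_j^{-1}\log_+(\rho_j/|z|)\big\},\qquad\phi_j(z)=\max_{x\in\Gamma_j}\theta_j(z-x).$$
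The function $\theta_j$ equals $1$ for $|z|\le\rho_j^2$ and vanishes for $|z|\ge\rho_j$. Also $\Lip(\theta_j)\le\rho_j^{-2}$ and $\|\nabla\theta_j\|_2^2=2\pi/L_j$. The set $U_j=\{\phi_j>0\}$ is a union of open discs of radius $\rho_j$, and \eqref{eq:count} gives
\begin{equation}\label{eq:area}
|U_j|\le|U_j^{(\rho_j)}|\le160\pi\rho_j^{9/5}.
\end{equation}
Hence the compact set $F=\overline Q\setminus\bigcup_{j\ge1}U_j$ has positive area.

\begin{definition}
Let $\eps_1\ge\eps_2\ge\cdots$ be positive numbers tending to $0$. The \emph{trap function} with heights $(\eps_j)$ is $f=\sup_{j\ge1}\eps_j\phi_j$. We write
$$f_{\le J}=\max_{j\le J}\eps_j\phi_j,\qquad\Sigma(x)=\sum_{1\le j\le x}\eps_j .$$
\end{definition}

As $0\le f-f_{\le J}\le\eps_{J+1}$, a trap function is admissible. Its support lies in the open upper half plane, its zero set in $\overline Q$ is $F$, and
\begin{equation}\label{eq:trapmod}
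|f(z)-f(z')|\le\sup_{j\ge1}\eps_j\min\{1,|z-z'|/\rho_j^2\}.
\end{equation}

\begin{lemma}\label{lem:reg}
\textup{(i)} Every trap function lies in $W^{s,q}$, and $\sup_J[f_{\le J}]_{s,q}<\infty$. With the critical choice of $(\rho_j)$, this holds for all subcritical and all critical pairs.

\textup{(ii)} There is an integer $B\ge1$ such that $\rho_j^2\ge\delta_{Bj}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
(i) Apply Result \ref{res:sob}(iii) to $\theta_j(\rho_j\,\cdot)$ and rescale. This gives $[\theta_j]_{s,q}^q\le C\rho_j^{2-sq}L_j^{-q/2}$. The $q$-th power of an absolute increment of a maximum of finitely many functions is at most the sum of the corresponding powers for the individual functions. The same holds almost everywhere for gradients. So by \eqref{eq:count},
$$[f_{\le J}]_{s,q}^q\le\eps_1^q\sum_{j\ge1}\#\Gamma_j\,[\theta_j]_{s,q}^q\le C\eps_1^q\sum_{j\ge1}\rho_{j-1}^{-8}\rho_j^{2-sq}L_j^{1-q/2}.$$
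With the subcritical choice of $(\rho_j)$, the $j$-th term of the last series is at most $\rho_{j-1}(\alpha\log(1/\rho_{j-1}))^{1/2}$. With the critical choice, writing $x=1/\rho_{j-1}$, it equals
$$x^8\exp\big(-(2-sq)e^x-(q/2-1)x\big).$$
So the series converges in all the cases claimed.

For $s<1$, Fatou's lemma gives $f\in W^{s,q}$. For $s=1$, all the gradients $\nabla f_{\le J}$ are dominated by the $L^q$ function $\eps_1(\sum_j\sum_{x\in\Gamma_j}|\nabla\theta_j(\cdot-x)|^q)^{1/q}$. For $J'>J$ we have $\nabla f_{\le J'}=\nabla f_{\le J}$ almost everywhere outside $\bigcup_{j>J}U_j$, and the area of this set tends to $0$. Hence $(f_{\le J})$ is Cauchy in $W^{1,q}$, and $f\in W^{1,q}$.

(ii) In the subcritical case $\log_2\rho_j^{-2}=2\alpha^j\log_210\le(7\alpha)^j$, so we can take $B=\lceil\log_2(7\alpha)\rceil$. In the critical case $y_j=\rho_j^{-2}$ satisfies $y_0=100\le a_4$ and $y_j=\exp(2e^{\sqrt{y_{j-1}}})\le2^{2^{y_{j-1}}}$. Thus $y_j\le a_{2j+4}\le a_{6j}$ for $j\ge1$.
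\end{proof}

The next lemma is the elementary form of the crushed ice effect.

\begin{lemma}\label{lem:hit}
Let $0<r<h$. From any starting point, the expected time for $Z$ to come within distance $r$ of $h\Z^2$ is at most $6h^2\log(2h/r)$.
\end{lemma}

\begin{proof}
Choose a lattice point $x$ within distance $h$ of the current position. Run the motion until $|Z-x|\le r$, which we call a success, or until $|Z-x|=2h$. Since $|Z(t)-x|^2-t$ is a martingale, the mean duration of this attempt is at most $4h^2$. Since $\log|z-x|$ is harmonic, the success probability is at least $\log2/\log(2h/r)$. Repeat until the first success. By the strong Markov property, the mean total time is at most $4h^2\log(2h/r)/\log2$.
\end{proof}

Now let $f$ be a trap function. Let $J=J(n)$ be the largest $j$ with $\rho_j\ge n^{-10}$. Then $J\to\infty$ and $J=O(\log\log n)$. Put
$$g_n=f_{\le J},\qquad V_n(t)=\sum_{k=0}^{n-1}(f-g_n)(\lambda_k(t)).$$
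The process $V_n$ is continuous and nonnegative. The following proposition is the main step in both remaining proofs.

\begin{proposition}\label{pro:trap}
Fix $0<t_0<T$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] $w_{g_n}\dto N_f$ in $C[0,T]$, and $\sup_{t\le T}|w_f(t)-w_{g_n}(t)-V_n(t)/\sqrt n|\to0$.
\item[(ii)] With probability tending to one, $V_n(t_0)=0$ and
$$V_n(t)\le\Sigma\big(n(\mu_t(F)+\gamma)\big)\quad\text{for all }t\le T .$$
\item[(iii)] With probability tending to one, there is a time $\tau\in[t_0,t_0+1/n]$ with
$$V_n(\tau)\ge\Sigma\big(n(\mu_{t_0}(F)-\gamma)\big)-(J+2)\eps_1 .$$
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of (i).}
We have $g_n\to f$ uniformly and $\Lip(g_n)\le\eps_1n^{20}$. By Lemma \ref{lem:reg}(i) and Result \ref{res:sob}(i), Lemma \ref{lem:coarse} applies and gives the first claim.

The set $W_n=\{f>g_n\}$ is contained in $\bigcup_{j>J}U_j$, so $|W_n|\le Cn^{-18}$ by \eqref{eq:area}. It does not meet the real axis. Hence, by \eqref{eq:density}, the expected number of eigenvalues in $W_n$ at any given time $t\le T$ is at most $Cn^{-17}$. Thus $\sup_{t\le T}\E V_n(t)\to0$, which gives the second claim. It also follows that $\P(V_n(t_0)=0)\to1$.

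\vskip5pt
\noindent\textbf{Proof of (ii).}
For each $j>J$ apply Lemma \ref{lem:occ}, with $K=2$ and $r=\rho_j$, to the union of $U_j$ and its complex conjugate. By \eqref{eq:area}, the probabilities add up to at most $Cn^2\sum_{j>J}\rho_j^{3/5}\le Cn^{-4}$. So, with probability tending to one, no $U_j$ with $j>J$ contains two eigenvalues at any time $t\le T$.

If $z\in W_n$, then $f(z)\le\eps_j$, where $j$ is the least index greater than $J$ with $z\in U_j$. On the above event, different eigenvalues in $W_n$ have different indices. Therefore
$$V_n(t)\le\Sigma\big(\#\{k:\lambda_k(t)\in W_n\}\big)\quad\text{for all }t\le T .$$

By \eqref{eq:density}, we can choose a Lipschitz function $\chi:\CC\to[0,1]$, compactly supported in the open upper half plane and equal to $1$ near $F$, such that $\int\chi\,d\mu_t\le\mu_t(F)+\gamma/2$ for all $t\le T$. Every point of $W_n$ lies within $\rho_{J+1}$ of $Q$ and satisfies $f\le\eps_{J+1}$. So by compactness, $\chi=1$ on $W_n$ for large $n$. Then
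$$\#\{k:\lambda_k(t)\in W_n\}\le\sum_{k=0}^{n-1}\chi(\lambda_k(t))=2m\int\chi\,d\mu_t+\sqrt n\,w_\chi(t).$$
As $\sup_{t\le T}|w_\chi(t)|=O_\P(1)$ by Lemma \ref{lem:coarse}, (ii) follows.

\vskip5pt
\noindent\textbf{Proof of (iii).}
Choose a compact set $F'\subset F\cap Q$ with $\mu_{t_0}(F')>\mu_{t_0}(F)-\gamma$. The number $\nu$ of eigenvalues in $F'$ at time $t_0$ is binomial with parameters $m$ and $2\mu_{t_0}(F')$. So $\nu\ge n(\mu_{t_0}(F)-\gamma)$ with probability tending to one.

Condition on the history up to time $t_0$, and call these eigenvalues $X_1,\ldots,X_\nu$. They belong to different conjugate pairs. Hence after time $t_0$ they are independent Brownian motions with the same normalization as $Z$. The estimates below are uniform in the conditioning.

Put $j_k=J+1+k$ and $\tau_0=t_0$. For $1\le k\le\nu$ define
$$\tau_k=\inf\big\{t\ge\tau_{k-1}:\operatorname{dist}(X_k(t),h_{j_k}\Z^2)\le\rho_{j_k}^2/2\big\},$$
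and let $\tau=\tau_\nu$. By Lemma \ref{lem:hit} and the strong Markov property,
$$\E(\tau_k-\tau_{k-1})\le12h_{j_k}^2L_{j_k}=12\rho_{j_{k-1}}^8 .$$
Summing these bounds and using Wald's identity, we get
$$\E|X_k(\tau)-X_k(\tau_i)|^2=\E(\tau-\tau_i)\le24\rho_{j_i}^8\qquad(1\le k\le\nu,\ 0\le i\le\nu).$$
We use this with $i=0$, where $\rho_{j_0}<n^{-10}$, and with $i=k$. By Markov's inequality, outside an event of probability at most
$$24n^{-79}+24n^{-37}+96\sum_{j>J}\rho_j^4=o(1),$$
we have $\tau\le t_0+1/n$ and, for all $1\le k\le\nu$,
$$|X_k(\tau)-X_k(t_0)|\le n^{-21},\qquad|X_k(\tau)-X_k(\tau_k)|\le\rho_{j_k}^2/2 .$$

Assume that these inequalities hold. Then $X_k(\tau)$ is within $\rho_{j_k}^2$ of a point of $h_{j_k}\Z^2$. That point is within $2n^{-20}$ of $F'$, so for large $n$ it belongs to $\Gamma_{j_k}$. Hence $f(X_k(\tau))\ge\eps_{j_k}$. On the other hand $g_n(X_k(t_0))=0$, so $g_n(X_k(\tau))\le\Lip(g_n)n^{-21}\le\eps_1/n$. All other terms of $V_n(\tau)$ are nonnegative. Therefore
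$$V_n(\tau)\ge\sum_{k=1}^\nu\eps_{J+1+k}-\eps_1\ge\Sigma(\nu)-(J+2)\eps_1 ,$$
which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $f$ be a trap function and let $t_0>0$. Apply Proposition \ref{pro:trap} with $T=t_0+1$ and $\gamma=\mu_{t_0}(F)/2\in(0,1)$. Since the heights are nonincreasing, $\Sigma(\gamma n)\ge\gamma\Sigma(n)-\eps_1$. Since $w_{g_n}$ is tight, $\osc(w_{g_n},1/n)=o_\P(1)$. Hence
\begin{equation}\label{eq:jump}
\sup_{t_0\le t\le t_0+1/n}\big(w_f(t)-w_f(t_0)\big)\ge\gamma\,\Sigma(n)/\sqrt n-o_\P(1).
\end{equation}

(i) Take $\eps_j=\omega(\rho_j^2)$. As $\omega$ is concave and nondecreasing, $\eps_j\min\{1,x/\rho_j^2\}\le\omega(x)$ for all $x\ge0$. So $f\in\mathcal F(s,q,\omega)$ by \eqref{eq:trapmod} and Lemma \ref{lem:reg}(i). By Lemma \ref{lem:reg}(ii),
$$\Sigma(n)\ge\sum_{j=1}^n\omega(\delta_{Bj})\ge\Omega_n/B-\omega(\delta_1).$$
Now \eqref{eq:jump} gives the required inequality with $c=\gamma/B$.

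If \eqref{eq:cond} fails, then by \eqref{eq:equiv} the ratio $\Omega_n/\sqrt n$ is bounded away from $0$ along a subsequence. Take $t_0\in(t_1,t_2)$. Along that subsequence, the oscillation of $w_f$ on $[t_0,t_0+1/n]$ exceeds a positive constant with probability tending to one. This rules out tightness in $C[t_1,t_2]$.

(ii) Take the critical choice of $(\rho_j)$ and the heights $\eps_j=\sup_{i\ge j}\sqrt{\eta_i}+j^{-1/4}$. Lemma \ref{lem:reg}(i) gives the Sobolev regularity. We have $\Sigma(n)\ge n\eps_n$ and $w_f(t_0)=O_\P(1)$. So by \eqref{eq:jump},
$$\sup_{t_0\le t\le t_0+1/n}w_f(t)\ge\gamma\sqrt{\eta_n}\sqrt n+\gamma n^{1/4}-O_\P(1).$$
Since $\gamma\sqrt{\eta_n}\ge\eta_n$ for large $n$, this proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:band}}\label{sec:band}

We keep the notation of Section \ref{sec:lower}, including the set $F$. Let $f$ be the trap function with heights $\eps_j=1/(2\sqrt j)$. Then
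\begin{equation}\label{eq:sqrt}
|\Sigma(x)-\sqrt x|\le1\qquad(x\ge0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:band}]
\textbf{Step 1: Regularity of $f$.}
By Lemma \ref{lem:reg}(i), $f\in W^{s,q}$. Let $|z-z'|\le\delta$ with $\delta$ small, and consider the $j$-th term in \eqref{eq:trapmod}. If $\rho_j^2>\sqrt\delta$, this term is at most $\sqrt\delta$. Otherwise $\delta_{Bj}\le\sqrt\delta$ by Lemma \ref{lem:reg}(ii). In the subcritical case this means $2^{Bj}\ge\frac12\log_2(1/\delta)$. In the critical case it gives $a_{Bj+1}\ge a_{Bj}^2\ge1/\delta$. In both cases $j\ge c\,\ell(\delta)$, so the term is at most $\eps_j\le C\ell(\delta)^{-1/2}$. This is the stated modulus of continuity.

\vskip5pt
\noindent\textbf{Step 2: Convergence of the graph.}
The function $\beta(t)=\sqrt{\mu_t(F)}$ is continuous on $[0,T]$. For $x\in C[0,T]$ let
$$\mathcal B(x)=\{(t,y):0\le t\le T,\ x(t)\le y\le x(t)+\beta(t)\}.$$
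The map $\mathcal B$ is $1$-Lipschitz from the uniform metric to the Hausdorff metric $d_H$. So $\mathcal B(w_{g_n})\dto\mathcal B(N_f)$ by Proposition \ref{pro:trap}(i). Let $\mathcal G_n$ be the graph of $w_{g_n}+V_n/\sqrt n$ over $[0,T]$. By the same statement, the distance from $\mathcal G_n$ to the graph of $w_f$ tends to $0$. It remains to show that $d_H(\mathcal G_n,\mathcal B(w_{g_n}))\to0$ in probability.

Fix $\eta>0$. By tightness, there is $\kappa\in(0,\eta)$ such that for large $n$, with probability at least $1-\eta$,
$$\osc(w_{g_n},2\kappa)\le\eta\quad\text{and}\quad\osc(\beta,2\kappa)\le\eta .$$
Choose a finite set $\mathcal T\subset(0,T)$ that comes within distance $\kappa$ of every point of $[0,T]$. Apply Proposition \ref{pro:trap}(ii) and (iii) to each $t_0\in\mathcal T$, with $\gamma=\eta^2/4$. By \eqref{eq:sqrt} and the intermediate value theorem, the following hold with probability tending to one:
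\begin{enumerate}
\item[(a)] $0\le V_n(t)/\sqrt n\le\beta(t)+\eta$ for all $t\le T$;
\item[(b)] for each $t_0\in\mathcal T$, the function $V_n/\sqrt n$ takes every value in $[0,(\beta(t_0)-\eta)_+]$ on the interval $[t_0,t_0+1/n]$.
\end{enumerate}

Suppose that all these events occur. By (a), every point of $\mathcal G_n$ is within $\eta$ of $\mathcal B(w_{g_n})$. Conversely, take a point $(t,w_{g_n}(t)+y)$ with $0\le y\le\beta(t)$, and choose $t_0\in\mathcal T$ with $|t-t_0|\le\kappa$. Then $y\le\beta(t_0)+\eta$. By (b), for large $n$ there is $t'\in[0,T]$ with $|t'-t|\le2\kappa$ and $|V_n(t')/\sqrt n-y|\le2\eta$. The point of $\mathcal G_n$ above $t'$ is then within $5\eta$ of the given point. Therefore
$$\limsup_{n\to\infty}\P\big(d_H(\mathcal G_n,\mathcal B(w_{g_n}))>5\eta\big)\le\eta .$$
As $\eta>0$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
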